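# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF COST-RATE HEURISTICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Glazebrook, Bailey and Whitaker showed that, in a class of discounted Bayesian sequential decision problems, every fixed sequence cost-rate heuristic becomes optimal as the prior variance vanishes. We give a short, self-contained proof. It compares every cost rate with a single number, the least cost attainable when the parameter takes a known reference value. Speed functions, the optimality equation and derivatives of infinite-horizon costs are not needed. The resulting error bound decays faster in the length of the first stage than the original one, and it also covers stages whose lengths depend on the data.

**KEY WORDS:** Asymptotic optimality; Bayesian sequential decision problem; cost rate; semi-Markov decision process.

## 1. INTRODUCTION

The forwards induction policies of Gittins (1989) are built by repeatedly optimizing a rate of cost or reward per unit of discounted time. See Glazebrook (1991) and Glazebrook and Gittins (1993) for assessments of their performance. Glazebrook, Bailey and Whitaker (1991), hereafter GBW, studied a variant in which the number of decisions in each stage is settled before the stage begins. Their analysis culminates in their Theorem 9: for Bayesian problems with bounded Fisher information, the loss from using such a heuristic tends to zero with the prior variance.

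The proof in GBW, which is the only one known to us, has three parts. The loss is bounded by a series of speed functions (their Lemma 2, Theorem 4 and Corollary 5). These are bounded through posterior variances of infinite-horizon costs (their Theorems 6–8). The variances are then controlled by differentiating the cost of an arbitrary policy, which is a series of integrals against product likelihoods.

We replace all three parts by the observation that any cost rate is a weighted average of one-step, known-parameter cost rates. This has the following advantages:

(i) the optimal policy need not be studied, since one lower bound serves for all policies;

(ii) the only property of posteriors required is the tower rule for conditional expectations;

(iii) the Fisher information is used once, for a single observation.

The ingredients are familiar. Solving a known-parameter problem by minimizing a one-step ratio is classical in replacement theory; see Fox (1966), Aven and Bergman (1986) and expression (27) of GBW. Expressing a total cost as an average of stage rates is basic to forwards induction. Our lower bound is of perfect-information type (see, e.g., Brown and Haugh (2017)). Bounding errors in value by one-step errors in the model is the idea of the simulation lemma of Kearns and Singh (2002), and Sorg, Singh and Lewis (2010) relate such errors to posterior variances. No result from these works, or from GBW, is assumed below.

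Section 2 describes the model. Section 3 gives a performance bound for an arbitrary parameter space, and Section 4 deduces the theorem. Section 5, which is not part of the proof, shows by example that a convention left implicit in GBW cannot be dropped.

## 2. THE MODEL AND ITS COST RATES

The decision problem is that of Section 4 of GBW.

(i) **Parameter.** An unknown $\theta\in\Theta$ has prior $G$. Given $\theta$, the random vectors $X_1,X_2,\ldots$ are independent with distribution $F_\theta$.

(ii) **Actions and observations.** A policy $\pi$ selects its $k$th action $A_k$ from a finite set, measurably in the earlier actions and observations. It then observes $Y_k=\Phi(X_k,A_k)\ge0$, which is also the time until the next decision.

(iii) **Costs.** Fix $\alpha\in[0,1)$ and write $D_0=1$, $D_k=\alpha^{Y_1+\cdots+Y_k}$. The $k$th decision has discounted cost $D_{k-1}\hat c(Y_k,A_k)$, where $0\le\hat c\le B$.

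**Condition 1.** For some $\varepsilon,\delta>0$ we have $P_\theta\{\Phi(X_1,a)>\delta\}>\varepsilon$ for all $\theta\in\Theta$ and all actions $a$.

Put
$$\rho=1-\varepsilon+\varepsilon\alpha^\delta<1,\qquad H=(1-\rho)^{-1}\ge1 .$$
Let $C(\pi,G)$ be the expected total cost of $\pi$ under prior $G$, let $C_r(\pi,G)$ be the expected cost of its first $r$ decisions, and let $M_r(\pi,G)=E(D_r)$.

**Definition 1.** The $r$-stage cost rate of $\pi$, and its least value, are
$$\Gamma_r(\pi,G)=\frac{C_r(\pi,G)}{1-M_r(\pi,G)},\qquad \Gamma_r(G)=\inf_\pi\Gamma_r(\pi,G).$$

**Definition 2.** A *cost-rate heuristic* $\hat\pi$ works in stages of $r_1,r_2,\ldots\ge1$ decisions. If $G_n$ is the posterior after $n$ stages, with $G_0=G$, then stage $n+1$ follows a policy attaining $\Gamma_{r_{n+1}}(G_n)$. The length $r_{n+1}$ may depend on the history of the first $n$ stages. If all the lengths are constants, $\hat\pi$ is a *fixed sequence* heuristic.

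GBW label priors and posteriors by a sufficient statistic $t$, so that their $C(\pi,t)$ is our $C\{\pi,G(\cdot\mid t)\}$.

For known $\theta$, the one-step cost, discount and cost rate of action $a$ are
$$c(\theta,a)=E_\theta\,\hat c\{\Phi(X_1,a),a\},\qquad m(\theta,a)=E_\theta\,\alpha^{\Phi(X_1,a)},\qquad g(\theta,a)=\frac{c(\theta,a)}{1-m(\theta,a)}.$$
Condition 1 gives $m\le\rho$. Hence $0\le g\le BH$ and, under any policy,
$$E(D_k\mid\theta)\le\rho^k. \tag{1}$$
In particular $D_k\downarrow0$ almost surely.

Given $\theta$ and the history before the $k$th observation, $\hat c(Y_k,A_k)$ has mean $c(\theta,A_k)$ and $D_{k-1}-D_k$ has mean $D_{k-1}\{1-m(\theta,A_k)\}$. Therefore
$$E\{D_{k-1}\hat c(Y_k,A_k)\}=E\{(D_{k-1}-D_k)\,g(\theta,A_k)\}. \tag{2}$$
The weights $D_{k-1}-D_k$ are non-negative, and their sums telescope.

## 3. A GENERAL PERFORMANCE BOUND

Fix a reference value $\theta_0\in\Theta$ and an action $b$ minimizing $g(\theta_0,\cdot)$. Write
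$$\gamma=g(\theta_0,b),\qquad w(\theta)=\max_a|g(\theta,a)-g(\theta_0,a)|.$$
Then
$$g(\theta,a)\ge\gamma-w(\theta)\ \text{ for all } a,\qquad g(\theta,b)\le\gamma+w(\theta). \tag{3}$$

**Lemma 1.** For every distribution $Q$ on $\Theta$ and every $r\ge1$,
$$|\Gamma_r(Q)-\gamma|\le H\int w\,dQ .$$

**Proof.** Sum (2) over $k\le r$ and apply (3). For every policy $\pi$,
$$C_r(\pi,Q)\ge E[(1-D_r)\{\gamma-w(\theta)\}]\ge\gamma\{1-M_r(\pi,Q)\}-\int w\,dQ .$$
For the policy which always takes action $b$,
$$C_r(b,Q)\le E[(1-D_r)\{\gamma+w(\theta)\}]\le\gamma\{1-M_r(b,Q)\}+\int w\,dQ .$$
Divide each inequality by its factor $1-M_r$, which is at least $1/H$ by (1). ∎

**Theorem 2.** For every prior $G$ and every cost-rate heuristic $\hat\pi$,
$$C(\hat\pi,G)-\inf_\pi C(\pi,G)\le3H^2\rho^{r_1}\int w\,dG .$$

**Proof.** Let $\pi$ be any policy, and abbreviate
$$r=r_1,\quad \lambda=\Gamma_r(G),\quad M=M_r(\pi,G),\quad \hat M=M_r(\hat\pi,G),\quad \bar w=\int w\,dG .$$
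The first $r$ decisions of $\pi$ have expected cost at least $\lambda(1-M)$. By (2) and (3), the remaining ones have expected cost at least $E[D_r\{\gamma-w(\theta)\}]$. So (1) gives
$$C(\pi,G)\ge\lambda(1-M)+\gamma M-\rho^r\bar w. \tag{4}$$

Now consider $\hat\pi$, whose first stage has expected cost $\lambda(1-\hat M)$. For $n\ge1$ put $N(n)=r_1+\cdots+r_n$, and let $\mathcal F_n$ be the history of the first $n$ stages. Given $\mathcal F_n$, the problem starts afresh with prior $G_n$ and with costs multiplied by $D_{N(n)}$. By Definition 2 and Lemma 1, the expected cost of stage $n+1$ is therefore
$$E\big[\{D_{N(n)}-D_{N(n+1)}\}\,\Gamma_{r_{n+1}}(G_n)\big]\le\gamma E\{D_{N(n)}-D_{N(n+1)}\}+H\,E\big[D_{N(n)}E\{w(\theta)\mid\mathcal F_n\}\big].$$
The last expectation equals $E\{D_{N(n)}w(\theta)\}$. Since $D_{N(n)}\le D_{r+n-1}$, it is at most $\rho^{r+n-1}\bar w$ by (1). Summing over the stages, we obtain
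$$C(\hat\pi,G)\le\lambda(1-\hat M)+\gamma\hat M+H^2\rho^r\bar w. \tag{5}$$

Subtracting (4) from (5) leaves
$$C(\hat\pi,G)-C(\pi,G)\le(\lambda-\gamma)(M-\hat M)+(H^2+1)\rho^r\bar w .$$
Here $|\lambda-\gamma|\le H\bar w$ by Lemma 1, and $M,\hat M\in[0,\rho^r]$ by (1). The right-hand side is thus at most $(H^2+H+1)\rho^r\bar w\le3H^2\rho^r\bar w$. ∎

## 4. ASYMPTOTIC OPTIMALITY FOR SMALL PRIOR VARIANCE

We now prove Theorem 9 of GBW. Its regularity hypotheses are understood to hold on an interval containing $\Theta$. GBW use them in this way when they expand about a posterior mean and bound the derivative at an intermediate point.

**Theorem 3.** Suppose that

(i) $\Theta\subseteq\mathbb R$,

and that, for $\theta$ in an interval containing $\Theta$,

(ii) $F_\theta$ has a density $f(x,\theta)$ which is continuously differentiable in $\theta$;

(iii) $E_\theta\big[\{\frac{\partial}{\partial\theta}\ln f(X_1,\theta)\}^2\big]\le I<\infty$.

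Then, for every prior $G$ with finite variance $\sigma^2$ and every cost-rate heuristic $\hat\pi$,
$$0\le C(\hat\pi,G)-\inf_\pi C(\pi,G)\le12BH^4\sqrt I\,\rho^{r_1}\sigma. \tag{6}$$
In particular, this difference tends to zero as $\sigma^2\to0$.

**Proof.** Some $\theta_0\in\Theta$ lies within $\sigma$ of the mean of $G$, for otherwise the variance would exceed $\sigma^2$. Take it as the reference value, so that $\int|\theta-\theta_0|\,dG\le2\sigma$.

If $u$ is interior to the interval and $f(x,u)=0$, then $u$ minimizes $f(x,\cdot)$ and so $\partial_uf(x,u)=0$. Hence $\int|\partial_uf(x,u)|\,dx=E_u|\partial_u\ln f(X_1,u)|\le\sqrt I$, by Cauchy–Schwarz. Integrating over $u$ between $\theta_0$ and $\theta$ and using Tonelli's theorem, we get
$$d(\theta)\equiv\int|f(x,\theta)-f(x,\theta_0)|\,dx\le\sqrt I\,|\theta-\theta_0| .$$

Fix an action, and use the subscript $0$ for values at $\theta_0$. Then $|c-c_0|\le Bd(\theta)$ and $|m-m_0|\le d(\theta)$, so
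$$|g-g_0|=\left|\frac{c-c_0}{1-m}+\frac{c_0(m-m_0)}{(1-m)(1-m_0)}\right|\le2BH^2d(\theta). \tag{7}$$
It follows that $\int w\,dG\le4BH^2\sqrt I\,\sigma$, and Theorem 2 gives (6). ∎

**Comments.**

1. The estimate (26) of GBW is a constant multiple of $\sigma\sum_{n\ge1}\rho^{N(n)/2}$, which has order $\rho^{r_1/2}\sigma$. In (6) the order is $\rho^{r_1}\sigma$, the constant is explicit, and the heuristic need not have a fixed sequence.

2. Smoothness is unnecessary when the priors concentrate at a fixed point $\theta_0$. Let $\Theta$ be any metric space and let $f(x,\cdot)$ be continuous at $\theta_0$ for each $x$. Then $d(\theta)=2\int\{f(x,\theta_0)-f(x,\theta)\}^+dx\to0$ as $\theta\to\theta_0$, by dominated convergence, and $d\le2$. By (7) and Theorem 2, the loss vanishes as $G$ converges weakly to the point mass at $\theta_0$.

## 5. A SIMPLE EXAMPLE

We show that convergence can fail if $\Theta$ has gaps and (iii) is required only at points of $\Theta$. The interval convention of Section 4 therefore cannot simply be omitted.

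Let $\Theta=\{j,\ j+1/j: j=2,3,\ldots\}$. Choose a smooth $q:\mathbb R\to[\frac14,\frac34]$ equal to $\frac14$ near each $j$ and to $\frac34$ near each $j+1/j$. Let $f(x,\theta)$ equal $1-q(\theta)$ on $(0,1]$ and $q(\theta)$ on $(1,2]$. The Fisher information is zero throughout $\Theta$.

Take $\alpha=\frac12$ and two actions. Action $a_1$ gives $Y=1$ and costs $\frac25$. Action $a_2$ gives $Y=\lceil X\rceil$ and costs $Y-1$. Let the prior be uniform on $\{j,\ j+1/j\}$, so that its variance is $1/(4j^2)$.

Both actions have one-stage cost rate $\frac45$, and $a_1$ leaves the posterior unchanged. Always choosing $a_1$ is thus a cost-rate heuristic with $r_n\equiv1$, and it costs $\frac45$.

Consider instead the policy which takes $a_2$, repeats it once if $Y_1=1$, and uses $a_1$ thereafter. Under this policy $P(Y_2=2\mid Y_1=1)=\frac38$, so its cost is
$$\frac12+\frac18\cdot\frac45+\frac14\left(\frac38+\frac{13}{32}\cdot\frac45\right)=\frac{31}{40}.$$
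The heuristic loses at least $\frac1{40}$ for every $j$, although the prior variance tends to zero.
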